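# Consistent Standard Errors for Quadratic Forms: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic form in many regression coefficients can be estimated without bias if the regression survives the deletion of any one cluster. The general-purpose consistent standard errors now available require it to survive the deletion of any three, which fails in typical worker–firm data. We determine when consistent standard errors exist. For clusters of bounded size and well-conditioned designs, they exist if and only if the target has negligible curvature along the coefficient directions that affect at most three clusters. One variance estimator, with no tuning parameter, is consistent whenever any estimator is, and gives valid inference otherwise. When the condition holds, a consistent standard error can be computed from a number of regressions governed by the desired accuracy rather than the sample size. In well-connected worker–firm networks with short job histories, the covariance of worker and firm effects has a consistent standard error, while the variance of worker effects has none.

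**Keywords:** Many covariates, clustered data, leave-out estimation, variance components, many instruments

**JEL codes:** C12, C36, C55

## 1 Introduction

Consider a linear regression with independent clusters,
$$Y_g=W_g\gamma+U_g,\qquad \mathbb E[U_g]=0,\qquad g=1,\dots,G. \tag{1.1}$$
The regressors are nonrandom, their number may be proportional to the sample size, and the error distributions are unknown. For a known symmetric matrix $A_0$, the target is
$$\theta=\gamma'A_0\gamma. \tag{1.2}$$
Variance components in the wage model of Abowd, Kramarz, and Margolis (1999) have this form. So does the moment condition for a treatment effect in a regression with many instruments.

The leave-out estimator of Kline, Saggio, and Sølvsten (2020) is unbiased for $\theta$ if $\gamma$ remains identified when any one cluster is dropped. Its variance $\omega_n^2$ is harder to estimate. Kolesár, Min, Wang, and Zhang (2026), henceforth KMWZ, give a consistent estimator that requires $\gamma$ to remain identified when any three clusters are dropped. They also give a conservative one that requires this for any two. If wages are clustered by worker–firm match, as Kline (2024) recommends, one worker with two matches violates both requirements. In a judge design, so does one court-by-month cell with two batches of cases. This raises the question of whether exact inference is impossible in such designs, or merely out of reach of existing methods.

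The answer depends on one number. Call a set $S$ of at most three clusters a *short cut* if some change in $\gamma$ moves the means of exactly those clusters. Let $\delta_S$ be the largest curvature of $\theta$ along changes confined to $S$, and put $\rho_n^2=\sum_S\delta_S^2$. We show that **a consistent standard error exists if and only if $\rho_n/\omega_n\to0$.**

The paper makes three contributions. First, we construct a variance estimator that allows any number of singular leave-two-out and leave-three-out regressions. It is unbiased when $\rho_n=0$ and consistent when $\rho_n/\omega_n\to0$. A version of it is asymptotically valid whatever the size of $\rho_n$. Second, we prove the converse. If $\rho_n>0$, no statistic is unbiased for $\omega_n^2$. If $\rho_n/\omega_n\not\to0$, none is consistent, and every valid Wald interval is too long at some distribution. Third, we reduce the cost of computation. The estimator of KMWZ sums over $G^3$ triples, whereas ours can be evaluated to relative accuracy $N^{-1/2}$ with $O(N)$ regressions after a preliminary step.

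These results relate to two strands of literature. The first gives sufficient conditions for variance estimation. The split-sample estimator of Kline, Saggio, and Sølvsten (2020) needs several independent predictions of each mean, and is conservative when these are unavailable. Anatolyev and Sølvsten (2023) introduce leave-three-out estimation, with upward-biased substitutes for singular triples. Yap (2025) adapts their method to many instruments, and KMWZ extend it to clusters. Mikusheva, Sølvsten, and Jing (2026) use a conservative jackknife. Our estimator builds on the leave-three-out idea. What is new is a treatment of singular pairs and triples that incurs no bias unless $\theta$ is curved along the lost directions.

The second strand asks what can be estimated at all. Chen (2026) characterizes the linear functionals of the error covariance that quadratic statistics can recover, a class that does not include $\omega_n^2$. Estimating a variance through an unbiased estimator of $\theta^2$ is classical (Halmos 1946; Hoeffding 1948). The form of our condition was suggested by the decomposition of products of ideals of linear forms in Conca and Herzog (2003), although the proofs do not use it. The converse uses priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999).

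Our characterization concerns bounded clusters and a normal limit. It allows singular leave-out regressions, but not nearly singular ones. It does not supersede the rates that KMWZ obtain for diverging cluster sizes.

## 2 Setup

Cluster $g$ has $n_g$ observations, and $n=\sum_g n_g$. The stacked matrix $W$ has full column rank. Write $\mu=W\gamma$, $\Omega_g=\mathbb V(U_g)$ and $\Omega=\mathrm{Bdiag}(\Omega_g)$, and let
$$P=W(W'W)^{-1}W',\qquad M=I-P,\qquad A=W(W'W)^{-1}A_0(W'W)^{-1}W'.$$
Then $\theta=\mu'A\mu$. Subscripts that are clusters or sets of clusters select blocks, $|\cdot|$ is the Euclidean norm, and $^+$ denotes the Moore–Penrose inverse.

We consider any estimator
$$\hat\theta=Y'BY,\qquad B=B'\ne0,\qquad B_{g,g}=0\ \text{ for all } g,\qquad W'BW=A_0.$$
The leave-out estimator has $B=A-(MD+D'M)/2$ with $D=\mathrm{Bdiag}(M_{g,g}^{-1}A_{g,g})$. Every such $\hat\theta$ is unbiased, with variance
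$$\omega_n^2=4H'\Omega H+2\,\mathrm{tr}(B\Omega B\Omega),\qquad H=B\mu. \tag{2.1}$$

For a set $S$ of clusters, let
$$\mathcal N_S=\{v\in\mathrm{col}(W):v_g=0\text{ for all }g\notin S\}.$$
These are the directions that become unidentified when $S$ is dropped. We identify $v\in\mathcal N_S$ with $v_S$, so that $\mathcal N_S$ is the null space of $M_{S,S}$. A set $S$ with $1\le|S|\le3$ is a *short cut* if $\mathcal N_S\neq\mathcal N_T$ for every proper subset $T$. Let $\mathcal C$ collect the short cuts and $\mathcal C_2$ those of size two. Define
$$\delta_S=\max\{|v'Av|:v\in\mathcal N_S,\ |v|=1\},\qquad \rho_n^2=\sum_{S\in\mathcal C}\delta_S^2. \tag{2.2}$$
The index $\rho_n$ depends only on $W$, $A_0$ and the clustering. Since $A$ and $B$ define the same symmetric form on $\mathrm{col}(W)$,
$$|v'B\tilde v|\le\delta_S|v||\tilde v|\qquad\text{for }v,\tilde v\in\mathcal N_S. \tag{2.3}$$

### 2.1 Instrumental Variables with Many Instruments and Controls

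KMWZ study bilinear forms in the coefficients of two regressions. Stacking the two outcomes within each cluster puts their model and estimator in the form above. In the instrumental variables case,
$$A=\frac12\begin{pmatrix}0&P_{\tilde Z}\\P_{\tilde Z}&0\end{pmatrix},$$
where $P_{\tilde Z}$ projects on the $d_z$ instruments after the controls are partialled out. A fixed effect shared by only two or three clusters creates a short cut. However, $A$ annihilates the controls, so $\theta$ has no curvature along that fixed effect.

### 2.2 Variance and Covariance Components

Let $g$ index the match of worker $\ell(g)$ with firm $j(g)$, and let
$$Y_{i,g}=\alpha_{\ell(g)}+\psi_{j(g)}+U_{i,g}. \tag{2.4}$$
The targets are the observation-weighted variances $\sigma_\alpha^2$ and $\sigma_\psi^2$ of the two effects, and their covariance $\sigma_{\alpha,\psi}$. The *mobility graph* has workers and firms as vertices and one edge for each match. The matches of any worker with two or three jobs form a short cut. Along that worker's effect, $\sigma_\psi^2$ is constant, $\sigma_{\alpha,\psi}$ is linear, and $\sigma_\alpha^2$ is quadratic.

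## 3 Asymptotic Normality

Throughout, $K\ge2$ is a constant. The letter $C$ denotes constants bounded by a universal power of $K$.

**Assumption 1.** Model (1.1) holds with $U_1,\dots,U_G$ independent. For every $g$:

1. $n_g\le K$ and $\lambda_{\min}(M_{g,g})\ge1/K$;
2. $|\mu_g|\le K$, $\mathbb E|U_g|^4\le K$ and $\lambda_{\min}(\Omega_g)\ge1/K$.

**Assumption 2.** $\varepsilon_n:=(\|B\|_{op}+\max_g|H_g|)/\omega_n\to0$.

**Remark 3.1.** These correspond to the conditions of KMWZ for bounded clusters (their Scenario 3). Assumption 2 says that no single eigenvalue or cluster dominates the variance. It allows both strong and many weak instruments.

**Lemma 3.1.** *Under Assumptions 1 and 2, $(\hat\theta-\theta)/\omega_n\rightsquigarrow\mathcal N(0,1)$.*

The lemma is essentially known from Kline, Saggio, and Sølvsten (2020) and KMWZ. We include a short proof to cover a general $B$.

## 4 Variance Estimator

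### 4.1 An Estimator for Designs with Short Cuts

Call a polynomial in $y\in\mathbb R^n$ *multilinear* if it has degree at most one in each block $y_g$. By independence, a multilinear $F$ satisfies $\mathbb EF(Y)=F(\mu)$.

For a pair $S=\{g,h\}$ with $g<h$, put
$$\phi_S=2y_g'B_{g,h}y_h,\qquad u=B_{S,S^c}y_{S^c},\qquad q_S=\phi_S+2y_S'u.$$
We have $y'By=\sum_S\phi_S$, and $y'By-q_S$ is multilinear and free of $y_S$. Hence $(y'By)^2-\sum_S\phi_Sq_S$ is multilinear, and
$$\omega_n^2=\sum_S\big\{\mathbb E(\phi_Sq_S)(Y)-(\phi_Sq_S)(\mu)\big\}. \tag{4.1}$$
We therefore seek a multilinear polynomial that agrees with $\phi_Sq_S$ on $\mathrm{col}(W)$ as closely as possible. We build it in two steps.

**Removing repeated uses of clusters $g$ and $h$.** Because $M_{h,h}$ is invertible, the map $v\mapsto v_g$ is injective on $\mathcal N_S$. Let $\tau_g:\mathbb R^{n_g}\to\mathcal N_S$ be its Moore–Penrose inverse, so that $\tau_gv_g=v$ for $v\in\mathcal N_S$. Define $\tau_h$ in the same way. Both maps are zero unless $S\in\mathcal C_2$. Suppressing the dependence on $S$, set
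$$w^0=M_{S,S}^+P_{S,S^c}y_{S^c},\qquad w=w^0-\tau_gw^0_g,$$
$$r=\tau_gy_g,\qquad t=\tau_hy_h,\qquad s=\tau_hw_h,\qquad z=2u+B_{S,S}(2w-s),$$
$$c=2(w_g'B_{g,h}y_h)\,r+2(r_g'B_{g,h}w_h)\,t-2(r_g'B_{g,h}y_h)\,s,$$
$$Q_S=\phi_S\,w'(B_{S,S}w+2u)+c'z.$$
At $y=\mu$, we have $\mu_S=r+w$. Here $w$ is the part that the other clusters can recover, and $r\in\mathcal N_S$ is the part they cannot. The vector $c$ is a multilinear substitute for $\phi_Sr$.

The vectors $u,w,s,z$ depend only on $y_{S^c}$. Thus $Q_S$ is a quadratic form in $y_{S^c}$ whose symmetric matrix is bilinear in $(y_g,y_h)$. Let $Q_{S,k}$ be the $k$th diagonal block of that matrix.

**Removing repeated uses of a third cluster.** For $|S|\in\{1,2\}$ and $k\notin S$, let
$$\Lambda_{k|S}=M_{k,k}-M_{k,S}M_{S,S}^+M_{S,k},$$
and let $\Pi_{k|S}$ be the orthogonal projection on its null space. Define
$$\hat y_{k|S}=(I-\Pi_{k|S})y_k-\Lambda_{k|S}^+\big\{(My)_k-M_{k,S}M_{S,S}^+(My)_S\big\},$$
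$$\hat\Omega_{k|S}=y_ky_k'-\hat y_{k|S}\,(y_k+\Pi_{k|S}y_k)'.$$
The vector $\hat y_{k|S}$ predicts the part of $\mu_k$ that remains identified without $S\cup\{k\}$. Our estimator is
$$\hat\omega_n^2=\sum_{|S|=2}V_S(Y),\qquad V_S=\phi_Sq_S-Q_S+\sum_{k\notin S}\mathrm{tr}(Q_{S,k}\hat\Omega_{k|S}). \tag{4.2}$$

**A correction for the remaining bias.** Put $\chi_S=r'B_{S,S}t$ and
$$\Psi_k=\sum_{|S|=2,\ k\notin S}\Pi_{k|S}Q_{S,k}\Pi_{k|S}+\sum_{S=\{k,h\}\in\mathcal C_2,\ h>k}(t'z)\,\tau_k'B_{S,S}\tau_k.$$
We will show that
$$\mathbb E\hat\omega_n^2-\omega_n^2=\sum_k\mu_k'\Psi_k(\mu)\mu_k+\sum_{S\in\mathcal C_2}\chi_S(\mu)\phi_S(\mu). \tag{4.3}$$
Let $\Delta_k^2=\sum_{T\in\mathcal C:\,k\in T}\delta_T^2$, and define
$$Z_1=\sum_k\Delta_k^2|y_k|^2+\sum_{S\in\mathcal C_2}\chi_S^2,\qquad Z_2=\sum_{k:\,\Delta_k>0}\frac{|\Psi_ky_k|^2}{\Delta_k^2}+\sum_{S\in\mathcal C_2}\phi_S^2.$$
Applying the Cauchy–Schwarz inequality to (4.3) suggests the corrected estimator
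$$\hat\omega_{n,+}^2=\max\Big\{\hat\omega_n^2+\sqrt{Z_1(Y)Z_2(Y)},\ 0\Big\}.$$

**Assumption 3.** For every set $S$ of at most three clusters, the nonzero eigenvalues of $M_{S,S}$ are at least $1/K$.

**Remark 4.1.** Assumptions 1.2 and 3.1 of KMWZ bound *all* eigenvalues of these matrices away from zero. That is the special case of Assumption 3 in which $\mathcal C$ is empty. Corollary 4.2 below verifies Assumption 3 in networks with any number of short cuts.

**Theorem 4.1.** *Under Assumptions 1 and 3,*
$$|\mathbb E\hat\omega_n^2-\omega_n^2|\le C\rho_n\omega_n,\qquad \mathbb V(\hat\omega_n^2)\le C\varepsilon_n^2\omega_n^4. \tag{4.4}$$
*If Assumption 2 also holds, then for some nonrandom $\nu_n$,*
$$\hat\omega_{n,+}^2/\omega_n^2=1+\nu_n+o_p(1),\qquad 0\le\nu_n\le C\rho_n/\omega_n. \tag{4.5}$$

Fix $\alpha\in(0,1)$, and let $\mathrm{cv}_\alpha$ be the $1-\alpha/2$ standard normal quantile. By Lemma 3.1, the interval $\hat\theta\pm\mathrm{cv}_\alpha\hat\omega_{n,+}$ has asymptotic coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ when $\rho_n/\omega_n\to0$.

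**Remark 4.2.** The bounds (4.4) hold in finite samples. They therefore give consistency even when $K$ diverges, provided that it is at most a small enough power of $(\varepsilon_n+\rho_n/\omega_n)^{-1}$. We have not optimized this power.

### 4.2 A Necessary and Sufficient Condition

Fix a sequence of designs and estimators $(W,A_0,B)$ satisfying Assumption 3. Fix also a reference sequence of distributions satisfying Assumptions 1 and 2, under which $\hat\theta$ has standard deviation $\omega_n^0$. Its only role is to set the strength of the signal. Call a sequence of distributions *admissible* if it satisfies Assumption 1 for some $K$, satisfies Assumption 2, and has $\omega_n/\omega_n^0$ bounded away from zero and infinity.

**Theorem 4.2.** *The following statements are equivalent.*

- *(a) $\rho_n/\omega_n^0\to0$.*
- *(b) $\hat\omega_{n,+}/\omega_n\to1$ in probability along every admissible sequence.*
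- *(c) Some statistic $\hat\sigma_n\ge0$ satisfies $\hat\sigma_n/\omega_n\to1$ in probability along every admissible sequence.*
- *(d) Some statistic $\hat\sigma_n\ge0$ satisfies, along every admissible sequence,*
$$\liminf_n\mathbb P(|\hat\theta-\theta|\le\mathrm{cv}_\alpha\hat\sigma_n)\ge1-\alpha\qquad\text{and}\qquad\hat\sigma_n/\omega_n\le1+o_p(1).$$

*Moreover, fix any design in which every $M_{g,g}$ is invertible. A statistic that is unbiased for $\omega_n^2$, for all $\gamma$ and all independent cluster errors with finite variances, exists if and only if $\rho_n=0$.*

**Remark 4.3.** The reason for the number three is as follows. If a coefficient affects only three clusters, the likelihood can be a cubic polynomial in it. Two populations of such coefficients that share three moments then generate identical data. But $\theta^2$ contains the fourth power of the coefficient, with weight $\delta_S^2$, so the two populations give different values of $\omega_n^2=\mathbb E\hat\theta^2-\theta^2$. Theorem 4.1 shows that this is the only obstruction. The converse relies on the error distributions being unknown, and it concerns intervals centered at $\hat\theta$.

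**Remark 4.4.** Suppose that $\|B\|_{op}/\|B\|_F\to0$, so that $\gamma=0$ can serve as the reference. Then a standard error that is consistent at all signal strengths exists if and only if $\rho_n/\|B\|_F\to0$. This ratio can be computed before any outcome is observed.

We now return to the two examples.

**Corollary 4.1.** *In Section 2.1, under Assumptions 1 and 3,*
$$\rho_n^2/\omega_n^2\le C\max_g\|(P_{\tilde Z})_{g,g}\|_{op}.$$
*If every $\mathcal N_S$ with $S\in\mathcal C$ lies in the span of the controls, then $\rho_n=0$.*

Thus small control cells do not prevent exact inference. It suffices that the instruments have vanishing leverage.

A graph has *conductance* at least $h_0$ if every vertex set holding at most half of the total degree is left by at least $h_0$ edges per unit of its degree.

**Corollary 4.2.** *In model (2.4), suppose that match durations are bounded. Suppose also that the mobility graph stays connected when any one edge is deleted, and has conductance at least a constant $h_0>0$. Then Assumptions 1.1 and 3 hold for some $K$. Furthermore:*

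1. *If deleting any three matches leaves all firms in one component, then $\rho_n=0$ for $\sigma_\psi^2$ and for $\sigma_{\alpha,\psi}$.*
2. *If the number of workers with at most three matches is at least proportional to $n$, then under Assumption 1 the ratio $\rho_n/\omega_n$ is bounded away from zero for the leave-out estimator of $\sigma_\alpha^2$.*

Both parts can hold together. For example, let the firms be the vertices of a 4-edge-connected expander, and let each edge be a worker with two matches. Every match then belongs to a singular pair, so neither variance estimator of KMWZ is defined. Even so, $\hat\omega_n^2$ is unbiased for the sorting parameter $\sigma_{\alpha,\psi}$, and it is consistent under Assumption 2. In the same data, no standard error for the leave-out estimator of $\sigma_\alpha^2$ is consistent.

### 4.3 Computation

Write $x_g=(By)_g$ and $e_g=M_{g,g}^{-1}(My)_g$, and define
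$$E_{g,k}=P_{k,g}M_{g,g}^{-1}B_{g,k}+B_{k,g}M_{g,g}^{-1}P_{g,k},\qquad L_g=\sum_{k\ne g}\mathrm{tr}(E_{g,k}\hat\Omega_{k|g}),$$
$$F_g=2e_g'x_g+L_g,\qquad R_S=V_S-\phi_S(F_g+F_h).$$
Since $\sum_{S\ni g}\phi_S=2y_g'x_g$, we have at $y=Y$
$$\hat\omega_n^2=4\sum_g(y_g'x_g)(e_g'x_g)+2\sum_g(y_g'x_g)L_g+\sum_SR_S. \tag{4.6}$$
The first sum needs only $MY$ and $BY$. We evaluate the other two by importance sampling with squared-norm weights, in the manner of Frieze, Kannan, and Vempala (2004).

Draw $N$ clusters independently with probabilities $\pi_g\propto(y_g'x_g)^2$, omitting this step if all the weights vanish. Draw $N$ pairs independently with nonrandom probabilities $\pi_S\ge\|B_{g,h}\|_F^2/(K\|B\|_F^2)$. Let $\tilde\omega_n^2$ be (4.6) with its last two sums replaced by the sample averages of $(y_g'x_g)L_g/\pi_g$ and $R_S/\pi_S$.

**Theorem 4.3.** *Under Assumptions 1 and 3,*
$$\mathbb E|\tilde\omega_n^2/\omega_n^2-1|\le C\big(\varepsilon_n+\rho_n/\omega_n+N^{-1/2}\big).$$

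**Remark 4.5.** Take as given the diagonal blocks $M_{g,g}$ and $A_{g,g}$, which the leave-out point estimate already requires. Each draw then needs the block rows $g$ and $h$ of $P$ and $B$, and $O(G)$ further operations. Those rows cost a bounded number of least squares solves and products with $A_0$.

To draw a pair, pick $g$ in proportion to a constant-factor approximation of $\sum_h\|B_{g,h}\|_F^2$, and then pick $h$ in proportion to $\|B_{g,h}\|_F^2$. A preliminary random projection with $O(\log G)$ columns supplies these approximations with high probability. The correction in $\hat\omega_{n,+}^2$ requires a list of the short cuts, and it is not included in this cost.

# Appendix

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Let
$$p_{gh}=\|P_{g,h}\|_F,\quad b_{gh}=\|B_{g,h}\|_F,\quad b_g^2=\sum_hb_{gh}^2,\quad a_g^2=b_g^2+|H_g|^2,\quad\bar a=\max_ga_g.$$
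By (2.1), Assumption 1, and the identity $\sum_hp_{gh}^2=\mathrm{tr}P_{g,g}$,
$$\sum_hp_{gh}^2\le K,\qquad\sum_kp_{hk}b_{gk}\lesssim b_g,\qquad\sum_ga_g^2\asymp\omega_n^2,\qquad\bar a\lesssim\varepsilon_n\omega_n. \tag{$*$}$$

We often represent a polynomial $F(y)$ as a polynomial in the coordinates of $y_j$, $m_j=(My)_j$ and $x_j=(By)_j$. We treat these as separate variables belonging to cluster $j$. Give the coordinates of $y_j$ and $m_j$ weight one, and those of $x_j$ weight $a_j$. For a given representation, define three quantities.

- The *mass* $[F]$ is the sum, over monomials, of the absolute coefficient times the product of the weights.
- $[F]_j$ is the mass of the monomials that contain a variable of cluster $j$.
- $[F]_j^x$ is the total mass of the derivatives of $F$ with respect to the coordinates of $x_j$.

Mass is subadditive and submultiplicative. For vectors and matrices we add over entries. The proofs use two technical lemmas, which are in Appendix F.

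## A Proof of Lemma 3.1

Replace the $U_g$ one at a time by independent Gaussian vectors with the same covariance. The statistic is affine in $U_g$ with slope $2(BY)_g$. This slope is independent of $U_g$, and $\mathbb E|(BY)_g|^4\lesssim a_g^4$ at every stage. For $f$ with three bounded derivatives, Taylor's theorem shows that $\mathbb Ef((\hat\theta-\theta)/\omega_n)$ changes in total by $O(\sum_ga_g^3/\omega_n^3)=O(\varepsilon_n)$.

With Gaussian errors,
$$(\hat\theta-\theta)/\omega_n=\sum_i\{\beta_i\xi_i+\lambda_i(\xi_i^2-1)\},$$
where the $\xi_i$ are independent standard normal, $\sum_i(\beta_i^2+2\lambda_i^2)=1$, and $\max_i|\lambda_i|\lesssim\varepsilon_n$. The cumulant of order $j\ge3$ is a fixed linear combination of $\sum_i\lambda_i^j$ and $\sum_i\beta_i^2\lambda_i^{j-2}$, so it tends to zero. ∎

## B Proof of Theorem 4.1

**Step 1: Establishing (4.3).** A null vector of $M_{S,S}$ lies in $\mathrm{col}(W)$, so $M_{k,S}=M_{k,S}M_{S,S}^+M_{S,S}$. The braced term in $\hat y_{k|S}$ is therefore free of $y_S$. Its coefficient on $y_k$ is $\Lambda_{k|S}$. It follows that $\hat y_{k|S}$ is free of both $y_S$ and $y_k$, and that it equals $(I-\Pi_{k|S})\mu_k$ at $y=\mu$.

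Consequently,
$$\phi_Sq_S-V_S=\Big(Q_S-\sum_{k\notin S}y_k'Q_{S,k}y_k\Big)+\sum_{k\notin S}\hat y_{k|S}'Q_{S,k}(y_k+\Pi_{k|S}y_k)$$
is multilinear. By (4.1), $\mathbb E\hat\omega_n^2-\omega_n^2=\sum_SV_S(\mu)$.

Now set $y=\mu$. Since $P_{S,S^c}\mu_{S^c}=M_{S,S}\mu_S$, we have $w^0-\mu_S\in\mathcal N_S$. The map $v\mapsto v-\tau_gv_g$ annihilates $\mathcal N_S$, so $w=\mu_S-r$. Also, $t=\tau_h(r_h+w_h)=r+s$. Substituting these two identities gives
$$q_S=r'B_{S,S}t+r'z+w'(B_{S,S}w+2u),$$
$$\phi_Sr=2(w_g'B_{g,h}\mu_h)r+2(r_g'B_{g,h}\mu_h)(t-s)=c+(r'B_{S,S}r)\,t.$$
Hence
$$\phi_Sq_S-Q_S=\phi_S\chi_S+(r'B_{S,S}r)\,t'z.$$
Because $Q_{S,k}$ is symmetric, $\mathrm{tr}(Q_{S,k}\hat\Omega_{k|S})=\mu_k'\Pi_{k|S}Q_{S,k}\Pi_{k|S}\mu_k$. Summing over $k$ and $S$ proves (4.3). This step uses only finite second moments and the invertibility of each $M_{g,g}$.

**Step 2: Expanding $R_S$.** We claim that $R_S=R_{S,0}+\sum_{k\notin S}R_{S,k}$, where $R_{S,0}$ involves only variables of $S=\{g,h\}$, and $R_{S,k}$ involves only the $y$ and $m$ variables of $S\cup\{k\}$. Moreover,
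$$[R_{S,0}]\lesssim b_{gh}^2+b_{gh}p_{gh}(a_g+a_h),\qquad[R_{S,0}]^x_g+[R_{S,0}]^x_h\lesssim b_{gh}p_{gh}, \tag{B.1}$$
$$[R_{S,k}]\lesssim b_{gh}^2(p_{gk}+p_{hk})^2+b_{gh}(b_{gk}+b_{hk})(p_{gh}p_{gk}+p_{gh}p_{hk}+p_{gk}p_{hk}). \tag{B.2}$$
Throughout, we represent $u$ as $x_S-B_{S,S}y_S$ and $w^0$ as $M_{S,S}^+(M_{S,S}y_S-m_S)$. By Lemma F.1, $[\hat\Omega_{k|S}]\lesssim1$ for $|S|\le2$.

*Case $S\notin\mathcal C_2$.* Here $r=t=s=c=0$ and $w=y_S-e_S$, where $e_S=M_{S,S}^{-1}m_S$. Put $J_k=M_{S,S}^{-1}P_{S,k}$ and
$$E_{S,k}=J_k'B_{S,S}J_k+J_k'B_{S,k}+B_{k,S}J_k.$$
Then $Q_{S,k}=\phi_SE_{S,k}$, and
$$V_S=\phi_S\Big\{2e_S'x_S-e_S'B_{S,S}e_S+\sum_{k\notin S}\mathrm{tr}(E_{S,k}\hat\Omega_{k|S})\Big\}.$$
We may therefore take
$$R_{S,0}=\phi_S\big\{2(e_S'x_S-e_g'x_g-e_h'x_h)-e_S'B_{S,S}e_S-\mathrm{tr}(E_{g,h}\hat\Omega_{h|g})-\mathrm{tr}(E_{h,g}\hat\Omega_{g|h})\big\},$$
$$R_{S,k}=\phi_S\,\mathrm{tr}\big\{(E_{S,k}-E_{g,k}-E_{h,k})\hat\Omega_{k|S}+E_{g,k}(\hat\Omega_{k|S}-\hat\Omega_{k|g})+E_{h,k}(\hat\Omega_{k|S}-\hat\Omega_{k|h})\big\}.$$
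We have $\|E_{g,k}\|_F\lesssim p_{gk}b_{gk}$ and $\|M_{S,S}^{-1}-\mathrm{Bdiag}(M_{g,g}^{-1},M_{h,h}^{-1})\|_F\lesssim p_{gh}$. These bounds give (B.1), and also
$$\|E_{S,k}-E_{g,k}-E_{h,k}\|_F\lesssim b_{gh}(p_{gk}+p_{hk})^2+p_{gh}(p_{gk}+p_{hk})(b_{gk}+b_{hk}),$$
$$\|M_{k,S}M_{S,S}^{-1}-(M_{k,g}M_{g,g}^{-1},\,0)\|_F+\|\Lambda_{k|S}-\Lambda_{k|g}\|_F\lesssim p_{gh}+p_{hk}.$$

Both $\Lambda$ matrices have spectrum in $\{0\}\cup[1/K,1]$. On this set, $\lambda\mapsto\lambda^+$ and $\lambda\mapsto1\{\lambda=0\}$ are $K^2$-Lipschitz. For symmetric matrices, $\|f(X)-f(\tilde X)\|_F\le\mathrm{Lip}(f)\|X-\tilde X\|_F$, as one sees by expanding in the two eigenbases. Hence $[\hat\Omega_{k|S}-\hat\Omega_{k|g}]\lesssim p_{gh}+p_{hk}$. The same holds with $g$ and $h$ exchanged, and (B.2) follows.

*Case $S\in\mathcal C_2$.* By Lemma F.1, the vectors $r,t,w,s$ have mass $\lesssim1$, so $[\phi_S]+[c]\lesssim b_{gh}$. Thus $\phi_Sq_S-Q_S$ has mass $\lesssim b_{gh}(b_{gh}+a_g+a_h)$, and its $x$-derivatives have mass $\lesssim b_{gh}$.

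As functions of $y_{S^c}$, the vectors $w$ and $s$ have coefficients $\lesssim p_{gk}+p_{hk}$ on $y_k$, and $u$ has coefficients $\lesssim b_{gk}+b_{hk}$. Therefore
$$[Q_{S,k}]\lesssim b_{gh}^2(p_{gk}+p_{hk})^2+b_{gh}(p_{gk}+p_{hk})(b_{gk}+b_{hk}).$$
The corresponding terms of $\phi_S(F_g+F_h)$ obey the same bounds. Lemma F.1 gives $p_{gh}\ge1/K$, so (B.1) and (B.2) hold again.

**Step 3: Bounding $\mathbb V(\hat\omega_n^2)$.** View $g,h,k$ as the vertices of a triangle. Each term on the right of (B.2) is a product of two factors, each consisting of a $b$ and a $p$ on different edges. Hence
$$[R_{S,k}]\lesssim\sum_{(i,j,l)}b_{ij}^2p_{jl}^2,$$
where the sum runs over the orderings of $\{g,h,k\}$. By $(*)$, the sum of $b_{ij}^2p_{jl}^2$ over any two of its indices is $\lesssim\bar a^2$. Its sum over all three is $\lesssim\omega_n^2$.

In (4.6), the term $(y_g'x_g)(e_g'x_g)$ has mass $\lesssim a_g^2$. The $k$th summand of $(y_g'x_g)L_g$ involves only clusters $g$ and $k$, and has mass
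$$\lesssim a_gp_{gk}b_{gk}\le a_g^2p_{gk}^2+b_{gk}^2.$$
The same inequality applies to (B.1). Write $V$ for the polynomial in (4.6). Adding these bounds gives
$$[V]\lesssim\omega_n^2,\qquad[V]_j\lesssim\bar a^2,\qquad[V]_j^x\lesssim a_j+\sum_kp_{jk}b_{jk}\lesssim a_j.$$
By Step 1, $V$ has degree at most two in each $y_j$. Lemma F.2 now gives $\mathbb V(\hat\omega_n^2)\lesssim\varepsilon_n^2\omega_n^4$.

**Step 4: The structure of $\Psi_k$.** Let $\mathrm{nb}(k)$ be the union of the short cuts containing $k$. We claim that $\Psi_k$ can be represented as a quadratic in the variables of $\mathrm{nb}(k)$ that is affine in $x$. Its monomials containing an $x$ have coefficients $\lesssim\Delta_k$, and the others have coefficients $\lesssim\Delta_k\sum_{g\in\mathrm{nb}(k)}b_g$.

The second sum in the definition of $\Psi_k$ has this form, since $\|\tau_k'B_{S,S}\tau_k\|_F\lesssim\delta_S$ by (2.3).

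For the first sum, fix $S=\{g,h\}$ with $\Pi_{k|S}\ne0$, and let $T=S\cup\{k\}$. Take $\xi$ with $\Lambda_{k|S}\xi=0$. Evaluate $Q_S$ with $y_k=\xi$ and $y_j=0$ for $j\notin T$, leaving $y_S$ arbitrary. The quadratic form of $M_{T,T}$ at $(w^0,\xi)$ equals $\xi'\Lambda_{k|S}\xi=0$. Hence $(w^0,\xi)\in\mathcal N_T$, and so $v=(w,\xi)\in\mathcal N_T$. Since $B_{S,S}w+u=(Bv)_S$,
$$\xi'Q_{S,k}\xi=\phi_S\,v'Bv+c'B(2v-s),\qquad c,s,v\in\mathcal N_T. \tag{B.3}$$

If $T\in\mathcal C$, then (2.3) bounds (B.3) in absolute value by $C\delta_Tb_{gh}|y_g||y_h||\xi|^2$. By Lemma F.1 there are at most $C$ such $T$ for each $k$. These terms therefore have the claimed form.

Suppose instead that $T\notin\mathcal C$. Then $\mathcal N_T$ equals the space of some proper subset of $T$. That subset contains $k$ and is not a singleton, so we may label it $\{g,k\}$. Thus $\{g,k\}\in\mathcal C_2$ and $\mathcal N_S\subset\mathcal N_{\{g\}}=\{0\}$. It follows that $c=0$ and $v=\tau_k\xi$, where $\tau_k$ belongs to the cut $\{g,k\}$. Since $\tau_k\Pi_{k|S}=\tau_k$, (B.3) becomes
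$$\Pi_{k|S}Q_{S,k}\Pi_{k|S}=\phi_{\{g,h\}}\,\tau_k'B\tau_k.$$
The matrix $\tau_k'B\tau_k$ has norm $\lesssim\delta_{\{g,k\}}$ and does not depend on $h$.

For a given cut $\{g,k\}$, this case occurs for exactly those $h\notin\{g,k\}$ with $\{g,h,k\}\notin\mathcal C$. The sum of $\phi_{\{g,h\}}$ over these $h$ is
$$2y_g'\Big(x_g-\sum_jB_{g,j}y_j\Big),$$
where $j$ ranges over the remaining clusters, all of which lie in $\mathrm{nb}(k)$. This proves the claim. In particular, $\Psi_k=0$ whenever $\Delta_k=0$.

**Step 5: Conclusion.** The relation $j\in\mathrm{nb}(k)$ is symmetric, and $|\mathrm{nb}(k)|\le C$. Step 4 therefore gives
$$[Z_2]\lesssim\omega_n^2,\qquad[Z_2]_j\lesssim\bar a^2,\qquad\sum_j([Z_2]_j^x)^2\lesssim\omega_n^2.$$
Next, $[\chi_S]\lesssim\delta_S$ and $\delta_T^2\le\sum_{g\in T}b_g^2$. Hence $[Z_1]\lesssim\rho_n^2\lesssim\omega_n^2$ and $[Z_1]_j\lesssim\bar a^2$, and $Z_1$ contains no $x$.

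By its definition, $\Psi_k$ is multilinear and free of $y_k$. Each $Z_i$ is thus a sum of squares of multilinear polynomials. Jensen's inequality gives $Z_i(\mu)\le\mathbb EZ_i(Y)$, and Lemma F.2 gives
$$\mathbb EZ_1\lesssim\rho_n^2,\qquad\mathbb EZ_2\lesssim\omega_n^2,\qquad\mathbb V(Z_i)\lesssim\varepsilon_n^2\omega_n^4.$$
By (4.3) and the Cauchy–Schwarz inequality,
$$|\mathbb E\hat\omega_n^2-\omega_n^2|\le\sqrt{Z_1(\mu)Z_2(\mu)}\le\sqrt{\mathbb EZ_1\,\mathbb EZ_2}\lesssim\rho_n\omega_n.$$
This completes the proof of (4.4).

Under Assumption 2, each of $\hat\omega_n^2$, $Z_1$ and $Z_2$ differs from its mean by $o_p(\omega_n^2)$. So (4.5) holds with
$$\nu_n=\big(\mathbb E\hat\omega_n^2-\omega_n^2+\sqrt{\mathbb EZ_1\,\mathbb EZ_2}\big)/\omega_n^2.\qquad∎$$

## C Proof of Theorem 4.2

Theorem 4.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Lemma 3.1 gives (c)⇒(d). It remains to prove (d)⇒(a) and the finite-sample statement. A superscript $0$ refers to the reference distribution.

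**Step 1: Two priors that generate the same data.** By Lemma F.1, each short cut meets at most $C$ others. Greedy coloring splits $\mathcal C$ into at most $C+1$ classes of pairwise disjoint cuts. Some class $S_1,\dots,S_J$ therefore has $\sum_j\delta_{S_j}^2\gtrsim\rho_n^2$. Choose unit vectors $v_j\in\mathcal N_{S_j}$ with $|v_j'Av_j|=\delta_{S_j}$. They are orthonormal because their supports are disjoint.

Let $\bar\eta=1/(2\sqrt K)$. For $\eta\in[-\bar\eta,\bar\eta]^J$, put $v(\eta)=\sum_j\eta_jv_j$. Under $\mathbb P_\eta$, let $Y_g=\mu_g^0+\xi_g$, where the $\xi_g\in\{-1,1\}^{n_g}$ are independent with
$$\mathbb P_\eta(\xi_g=\xi)=2^{-n_g}\{1+v(\eta)_g'\xi\}.$$
These probabilities are positive and sum to one. We have
$$\mathbb E_\eta Y=\mu^0+v(\eta)\in\mathrm{col}(W),\qquad\Omega_g=I-v(\eta)_gv(\eta)_g'.$$
Assumption 1 thus holds with a constant that does not depend on $\eta$.

Consider two priors under which the $\eta_j$ are i.i.d.

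- Under prior 1, $\eta_j=\pm\bar\eta/\sqrt2$ with equal probabilities.
- Under prior 2, $\eta_j$ equals $0$, $\bar\eta$ or $-\bar\eta$ with probabilities $1/2$, $1/4$ and $1/4$.

Their first three moments agree. Their fourth moments are $\bar\eta^4/4$ and $\bar\eta^4/2$. Each $\eta_j$ enters at most three clusters, so the likelihood has degree at most three in each $\eta_j$. The two priors therefore give $Y$ the same marginal distribution.

Let $\bar\omega_i^2$ be the mean of $\omega_n^2(\eta)=\mathbb E_\eta\hat\theta^2-\theta(\eta)^2$ under prior $i$. The first term has the same mean under both priors. In the quartic $\theta(\eta)^2$, only the monomials $\eta_j^4$ have different means, and their coefficients are $\delta_{S_j}^2$. Hence
$$\bar\omega_1^2-\bar\omega_2^2=\frac{\bar\eta^4}{4}\sum_j\delta_{S_j}^2\gtrsim\rho_n^2. \tag{C.1}$$

**Step 2: Unbiased estimation.** A fixed design with invertible $M_{g,g}$ satisfies Assumptions 1.1 and 3 for some $K$. Apply Step 1 with $\mu^0=0$. An unbiased statistic would force $\bar\omega_1^2=\bar\omega_2^2$, and hence $\rho_n=0$. Conversely, if $\rho_n=0$, then $\chi_S=0$ by (2.3) and $\Psi_k=0$ by Step 4 of Appendix B. So $\hat\omega_n^2$ is unbiased by (4.3).

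**Step 3: Concentration under each prior.** We have $H(\eta)=H^0+\sum_j\eta_jBv_j$ and $\sum_j|(Bv_j)_g|^2\le b_g^2$. Under either prior, it follows that
$$|H^0|^2\le\mathbb E|H|^2\le|H^0|^2+\|B\|_F^2,$$
$$\sum_g\mathbb E(|H_g|^4+b_g^4)\lesssim\sum_g(a_g^0)^4\lesssim(\varepsilon_n^0)^2(\omega_n^0)^4. \tag{C.2}$$
Thus $\bar\omega_i\asymp\omega_n^0$ and $\max_g|H_g|=o_p(\omega_n^0)$.

Resampling $\eta_j$ changes $H$ by a bounded multiple of $Bv_j$, where $|Bv_j|^2\le\sum_{g\in S_j}b_g^2$. It changes $\Omega$ by a bounded amount, and only in the blocks of $S_j$. By (2.1), $\omega_n^2(\eta)$ changes by at most
$$C\Big\{|v_j'B\Omega H|+\sum_{g\in S_j}(|H_g|^2+b_g^2)\Big\}.$$
The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes from resampling each coordinate (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Since $\sum_j(v_j'B\Omega H)^2\le\|B\|_{op}^2|H|^2$, (C.2) shows that the prior variance of $\omega_n^2(\eta)$ is $\lesssim(\varepsilon_n^0)^2(\omega_n^0)^4$.

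There are consequently sets $\mathcal T_1$ and $\mathcal T_2$ such that $\mathcal T_i$ has probability tending to one under prior $i$, and such that, uniformly on $\mathcal T_i$,
$$\omega_n(\eta)/\bar\omega_i\to1,\qquad\max_g|H_g(\eta)|/\omega_n^0\to0.$$
Every sequence $\mathbb P_{\eta_n}$ with $\eta_n\in\mathcal T_i$ is admissible.

**Step 4: (d) implies (a).** Suppose that (d) holds and (a) fails. By (C.1), there is a constant $\lambda>1$ such that $\bar\omega_1\ge\lambda^3\bar\omega_2$ along a subsequence.

The length condition in (d) holds along every sequence in $\mathcal T_2$, so
$$\sup_{\eta\in\mathcal T_2}\mathbb P_\eta(\hat\sigma_n>\lambda\bar\omega_2)\to0.$$
This event therefore has vanishing probability under the common marginal distribution of $Y$. Hence there are $\eta_n\in\mathcal T_1$ with $\mathbb P_{\eta_n}(\hat\sigma_n>\lambda\bar\omega_2)\to0$.

Along the subsequence, $\lambda\bar\omega_2\le\omega_n(\eta_n)/\lambda$ for large $n$. By Lemma 3.1, the limiting coverage under $\mathbb P_{\eta_n}$ is then at most $\mathbb P(|\mathcal N(0,1)|\le\mathrm{cv}_\alpha/\lambda)<1-\alpha$. This contradicts (d). ∎

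## D Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Since $P_{\tilde Z}$ is positive semidefinite, $\delta_S\le\sum_{g\in S}\|(P_{\tilde Z})_{g,g}\|_{op}$. By Lemma F.1,
$$\rho_n^2\lesssim\sum_g\|(P_{\tilde Z})_{g,g}\|_{op}^2\le d_z\max_g\|(P_{\tilde Z})_{g,g}\|_{op}.$$
Also $A=PBP$, so $\omega_n^2\gtrsim\|B\|_F^2\ge\|A\|_F^2=d_z/2$. The last claim holds because $A$ annihilates the controls. ∎

**Corollary 4.2.** Constants in this proof may depend on $h_0$. Let $f$ equal $\alpha$ on workers and $-\psi$ on firms. Then $v=W\gamma$ equals $f(\ell)-f(j)$ on each observation of the match $(\ell,j)$. We use Cheeger's inequality (Chung 1997, Chapter 2): in a graph with conductance at least $h$,
$$\sum_{\text{edges }(\ell,j)}\{f(\ell)-f(j)\}^2\ge\frac{h^2}{2}\sum_{\text{vertices }i}\deg(i)\{f(i)-\bar f\}^2, \tag{D.1}$$
where $\bar f$ is the degree-weighted mean.

Delete a set $S$ of at most three edges. Consider a vertex set within a remaining component whose total degree $d$ is positive and at most half that of the component. It is left by at least $\max\{1,h_0d-3\}\ge h_0d/4$ edges. Apply (D.1) to each component, and let $\bar f$ now be the componentwise mean, with $\bar f=f$ at isolated vertices. This gives $|f(i)-\bar f(i)|\lesssim|v_{S^c}|$ at every vertex. The vector generated by $\bar f$ lies in $\mathcal N_S$, and $S$ contains boundedly many observations. Therefore
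$$\mathrm{dist}(v,\mathcal N_S)\lesssim|v_{S^c}|\qquad\text{for all }v\in\mathrm{col}(W). \tag{D.2}$$

Suppose $M_{S,S}\xi=\lambda\xi$ with $|\xi|=1$ and $0<\lambda<1$. Extend $\xi$ by zeros, and set $v=P\xi$. Then $v\perp\mathcal N_S$, $|v|^2=1-\lambda$, and $|v_{S^c}|^2=\lambda(1-\lambda)$. So (D.2) gives $\lambda\gtrsim1$, which is Assumption 3. No single edge disconnects the graph, so $\mathcal N_{\{g\}}=\{0\}$, and Assumption 1.1 follows.

For part 1, any $v\in\mathcal N_S$ comes from an $f$ that is constant on the components left after deleting $S$. All its firm effects are therefore equal. Both $\sigma_\psi^2$ and $\sigma_{\alpha,\psi}$ vanish at such a $v$, so $\delta_S=0$.

For part 2, consider a worker with at most three matches and $n_\ell$ observations. That worker's normalized indicator $v$ satisfies $v'Av=(1-n_\ell/n)/n$. Hence $\rho_n^2\gtrsim1/n$. Applying (D.1) to the whole graph gives $\|A\|_{op}\lesssim1/n$, and so $\|B\|_{op}\lesssim1/n$. By (2.1), $\omega_n^2\lesssim1/n$. ∎

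## E Proof of Theorem 4.3

Note that $R_S=0$ when $b_{gh}=0$. Given $Y$, the statistic $\tilde\omega_n^2$ therefore has mean $\hat\omega_n^2$. Its conditional variance is at most
$$\frac CN\Big\{\sum_g(y_g'x_g)^2\sum_gL_g^2+\|B\|_F^2\sum_{S:\,b_{gh}>0}\frac{R_S^2}{b_{gh}^2}\Big\}. \tag{E.1}$$
We have $[y_g'x_g]\lesssim a_g$ and $[L_g]\lesssim b_g$. By Lemma F.2, the first two sums have means $\lesssim\omega_n^2$.

The polynomial $F_g$ is multilinear, because $L_g$ cancels the terms $-y_k'E_{g,k}y_k$ of $2e_g'x_g$. Hence $R_S$ has degree at most two in each cluster, and Lemma F.2 applies to it. By (B.1), (B.2) and $(*)$,
$$[R_S]/b_{gh}\lesssim b_{gh}+p_{gh}(a_g+a_h)+X_{gh}+X_{hg},\qquad X_{gh}=\sum_kp_{gk}b_{gk}p_{hk}.$$
Minkowski's inequality gives $(\sum_hX_{gh}^2)^{1/2}\le\sqrt K\sum_kp_{gk}b_{gk}\lesssim b_g$. So the last sum in (E.1) also has mean $\lesssim\omega_n^2$.

Take square roots in (E.1) and apply the Cauchy–Schwarz inequality. This gives $\mathbb E|\tilde\omega_n^2-\hat\omega_n^2|\lesssim\omega_n^2/\sqrt N$. Combining it with (4.4) proves the theorem. ∎

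## F Technical Lemmas

**Lemma F.1.** *Under Assumptions 1.1 and 3:*

1. *$\|\tau_g\|_{op}\le C$. For $|S|\le2$, the nonzero eigenvalues of $\Lambda_{k|S}$ lie in $[1/K,1]$.*
2. *If $k\in T\in\mathcal C$, then $\|P_{k,T\setminus\{k\}}\|_{op}\ge1/K$. Each cluster belongs to at most $C$ short cuts.*

*Proof.* If $v\in\mathcal N_{\{g,h\}}$, then $M_{h,h}v_h=-M_{h,g}v_g$. So $|v_h|\le K|v_g|$, which bounds $\tau_g$.

Let $T=S\cup\{k\}$. The value $\xi'\Lambda_{k|S}\xi$ is the minimum of $v'M_{T,T}v$ over $v$ with $v_k=\xi$. The null space of $\Lambda_{k|S}$ is therefore $\{v_k:v\in\mathcal N_T\}$. By Assumption 3, $v'M_{T,T}v\ge\mathrm{dist}(v,\mathcal N_T)^2/K$. This is at least $1/K$ times the squared distance from $\xi$ to that null space. Since also $\Lambda_{k|S}\preceq M_{k,k}\preceq I$, part 1 follows.

For part 2, let $S=T\setminus\{k\}$. The matrix $\mathrm{Bdiag}(M_{S,S},M_{k,k})$ has $\dim\mathcal N_S$ zero eigenvalues, and its other eigenvalues are at least $1/K$. The matrix $M_{T,T}$ has more zero eigenvalues. Their difference has operator norm $\|P_{k,S}\|_{op}$, so Weyl's inequality gives the first claim.

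Join clusters $g\ne h$ when $p_{gh}\ge1/(2K)$. A short cut has at most three vertices, none of which is isolated within it, so it is connected. By $(*)$, every degree is at most $4K^3$. This proves the second claim. ∎

**Lemma F.2.** *Let Assumption 1 hold. Suppose that $F$ has a representation of degree at most six, and that as a polynomial in $y$ it has degree at most two in each $y_j$. Then*
$$\mathbb EF(Y)^2\lesssim[F]^2,\qquad\mathbb V(F(Y))\lesssim[F]\max_j[F]_j+\|B\|_{op}^2\sum_j([F]_j^x)^2.$$

*Proof.* Let $\xi_j$ list the distinct monomials of degree one and two in $U_j$, each centered at its mean. Then
$$F(Y)=f_\emptyset+\sum_{1\le|T|\le6}f_T'\bigotimes_{j\in T}\xi_j,$$
where the coefficients depend on the distribution only through $\mu$ and $\Omega$. The summands have mean zero and are uncorrelated. Their variances are $f_T'\{\bigotimes_{j\in T}\mathbb V(\xi_j)\}f_T$.

Assumption 1 gives $\mathbb V(\xi_j)\preceq CI$. For Gaussian errors with the same $\Omega_j$, we have $\mathbb V(\xi_j)\succeq I/C$, because for symmetric $E$,
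$$\mathbb V(\beta'U_j+U_j'EU_j)=\beta'\Omega_j\beta+2\,\mathrm{tr}(E\Omega_jE\Omega_j).$$
Thus $F(Y)$ has the same mean as under Gaussian errors, and at most $C$ times the variance. It suffices to treat Gaussian errors.

In that case, each coordinate of $Y_j$, $(MY)_j$ and $(BY)_j$ has $L^{12}$ norm at most $C$ times its weight. Hölder's inequality gives the first bound.

For the second, the Gaussian Poincaré inequality states that $\mathbb V(F(Y))\le\|\Omega\|_{op}\,\mathbb E|\nabla F(Y)|^2$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.20). By the chain rule,
$$\nabla F=\partial_yF+M\,\partial_mF+B\,\partial_xF.$$
By Hölder's inequality again, the $j$th blocks of $\partial_yF$ and $\partial_mF$ have $L^2$ norm $\lesssim[F]_j$. The $j$th block of $\partial_xF$ has $L^2$ norm $\lesssim[F]_j^x$. The result follows because $\|M\|_{op}\le1$ and $\sum_j[F]_j\le6[F]$. ∎
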